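\documentclass{article}
\usepackage{amsfonts,amsmath,amssymb}
\usepackage{algorithm,algorithmic}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\qed}{${}$\hfill \rule{2mm}{2mm}}

\begin{document}
\title{The worst-case cost of local Lipschitz estimates\\ in an optimal first-order method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Baes and B\"urgisser proposed to run Nesterov's optimal method with the curvature measured along the previous step in place of the global Lipschitz constant $L$, and to return to $L$ once a budget $\alpha$ is exhausted. We first improve their error bound for an unlimited budget from $\OO(LD/T)$ to $\OO(L\Omega\sqrt D/T)$ for $T\geq6\sqrt D/\Omega$ iterations, where $\Omega$ is the diameter of the feasible set and $D$ the range of the distance-generating function.

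We then prove a matching lower bound on the simplex of $\R^m$ with the entropy, the setup of their experiments. Assume that $\epsilon/L$ is small, that $m$ exceeds a fixed power of $L/\epsilon$, and that the floor on the estimates is at most $10^{-3}L$. For every $\alpha\in[0,\infty]$, the worst-case number of iterations for accuracy $\epsilon$ has the order $\sqrt{\ln m}\,\min\{\sqrt{(1+\alpha)L/\epsilon},L/\epsilon\}$, and convex quadratics attain it. The examples can also be realized as smoothed eigenvalue problems. For $m$ matrices of size $n$ and norm at most one, with $m$ and $n$ exceeding a fixed power of $\ln(mn)/\epsilon$, the scheme with unlimited budget needs $\Theta(\sqrt{\ln m}\,\ln n/\epsilon^2)$ iterations, whereas the non-adaptive method needs $\OO(\sqrt{\ln m\ln n}/\epsilon)$.
\end{abstract}

\section{Introduction}

Optimal first-order methods \cite{Nes83,Nes05} minimize a convex function with an $L$-Lipschitz gradient to accuracy $\epsilon$ in $\OO(\sqrt{LD/\epsilon})$ iterations, where $D$ bounds the distance-generating function on the feasible set. The curvature met along the way is often far below $L$. Backtracking exploits this fact, at the price of repeating iterations \cite{Nes13,SGB14}.

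Baes and B\"urgisser \cite{BB} found a way to avoid the repetitions. They measure the curvature along the step just completed and use it in the next one, leaving the averaging weights of the method unchanged. For the \emph{aggressive} setting, which always does so, they prove a bound of $\OO(LD/\epsilon)$ iterations. Their \emph{hybrid} setting returns to $L$ when a computable error term exceeds $\alpha LD$, and needs $\OO(\sqrt{(1+\alpha)LD/\epsilon})$ iterations. When the largest eigenvalue of a convex combination of $m$ matrices of size $n$ is minimized by smoothing \cite{Nes07}, these bounds become $\OO(\ln m\ln n/\epsilon^2)$ and $\OO(\sqrt{(1+\alpha)\ln m\ln n}/\epsilon)$. On their large random instances, however, the adaptive method was hundreds of times faster than the original one. One may therefore suspect that the losses in these bounds come from the analysis.

To our knowledge, the published literature does not decide this question. Later accelerated methods without line search, such as \cite{LL23,SM25}, are different algorithms, which limit the growth of their steps. Gradient descent with unrestricted local estimates can fail to converge \cite{BDH19,MM23}, but the scheme of \cite{BB} always converges on compact sets. Oracle lower bounds, for smooth problems \cite{NY83} or for matrix games \cite{KS24}, also apply to the non-adaptive method, and so cannot detect a loss caused by adaptation.

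In this paper, we determine which of the losses are real. The factor $D$ in the aggressive bound can be replaced by $\Omega\sqrt D$, where $\Omega\leq\sqrt{8D}$ is the diameter of the feasible set. On the simplex with the entropy, this saves a factor of order $\sqrt{\ln m}$. In this setup, and in high dimension, nothing else can be saved. For every $\alpha\in[0,\infty]$, with $\alpha=\infty$ standing for the aggressive setting, the worst-case number of iterations has the order
\[\min\left\{\sqrt{\frac{(1+\alpha)L\ln m}{\epsilon}},\ \frac{L\sqrt{\ln m}}{\epsilon}\right\}.\]
The structure of eigenvalue problems does not help. For matrices of norm at most one and the smoothness parameter of \cite{BB}, the exact order is
\begin{equation}\label{eq:intro}
\min\left\{\frac{\sqrt{(1+\alpha)\ln m\ln n}}{\epsilon},\ \frac{\sqrt{\ln m}\,\ln n}{\epsilon^2}\right\},
\end{equation}
and diagonal matrices attain it. Thus the safeguard is necessary for an $\OO(1/\epsilon)$ rate up to logarithms, and the factor $\sqrt{1+\alpha}$ is its true price.

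Our lower bounds hold for all iterates up to the stated time, so no stopping rule avoids them. They require a small relative accuracy, a floor of at most $10^{-3}L$ on the estimates (the experiments of \cite{BB} use $10^{-12}L$), and dimensions above a fixed power of $L/\epsilon$, or of $\ln(mn)/\epsilon$ in (\ref{eq:intro}). This power is large, and we assume exact arithmetic. The results concern worst-case guarantees and do not contradict those experiments.

Section 2 recalls the algorithm, proves the improved upper bound, and describes the hard functions. In Section 3, we turn these functions into eigenvalue problems. The trajectory of the algorithm on the hard functions is analyzed in the appendix.

\section{Worst-case complexity of the accelerated method}

\subsection{An upper bound for the general algorithm}

Let $Q$ be a compact convex set of diameter $\Omega>0$ in a finite-dimensional normed space. We consider $f^*=\min_{x\in Q}f(x)$, where $f$ is convex and its gradient is $L$-Lipschitz on $Q$. Let $d$ be a distance-generating function for $Q$: it is continuous, strongly convex with modulus $1$, and has a continuous selection $d'$ of subgradients where these exist. We assume $\min_Qd=0$ and write
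\[D:=\max_Qd,\qquad V_z(x):=d(x)-d(z)-\la d'(z),x-z\ra.\]
Strong convexity gives $\Omega^2\leq8D$. We use the weights
\[\gamma_t:=\frac{t+1}2,\qquad\Gamma_t:=\sum_{k=0}^t\gamma_k=\frac{(t+1)(t+2)}4,\qquad\tau_t:=\frac{\gamma_{t+1}}{\Gamma_{t+1}},\]
which satisfy $\gamma_{t+1}\tau_t\leq1$, and the linearizations $\ell_t(x):=f(x_t)+\la\nabla f(x_t),x-x_t\ra$.

\begin{algorithm}[h]
\caption{The method of Baes and B\"urgisser}\label{alg}
\begin{algorithmic}[1]
\STATE Set $L_0=L$, $x_0=\arg\min_Qd$, and $u_0=\arg\min_Q\{\gamma_0\ell_0+L_0d\}$.
\FOR{$t=0,1,2,\ldots$}
\STATE If $t\geq1$, choose $L_t\in(0,L]$.
\STATE $z_t=\arg\min_Q\{\sum_{k=0}^t\gamma_k\ell_k+L_td\}$ and $x_{t+1}=\tau_tz_t+(1-\tau_t)u_t$.
\STATE $\hat x_{t+1}=\arg\min_Q\{\gamma_{t+1}\ell_{t+1}+L_tV_{z_t}\}$ and $u_{t+1}=\tau_t\hat x_{t+1}+(1-\tau_t)u_t$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Two rules for $L_t$ are proposed in \cite{BB}. Both involve a small parameter $\kappa>0$.

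\textbf{Alternative 1: (aggressive setting)} Take
\[L_t:=\max\{\bar L_t,\kappa L\},\qquad\bar L_t:=\frac{2[f(u_t)-\ell_t(u_t)]}{\|u_t-x_t\|^2}.\]
The denominator never vanishes in our examples.

\textbf{Alternative 2: (hybrid setting)} Fix $\alpha\geq0$ and put
\[\chi_t:=\sum_{k=0}^{t-1}(L_{k+1}-L_k)\left(d(z_{k+1})-\tfrac12\|z_k-\hat x_{k+1}\|^2\right).\]
Follow Alternative 1 as long as $-\chi_t\leq\alpha LD$. At the first violation, reset $L_t$ to $L$, recompute $z_t$, and keep the value $L$ from then on. This is the form of the test used in Sections 2.2 and 3 of \cite{BB}. We regard Alternative 1 as the case $\alpha=\infty$.

We state upper bounds for the computable gap
\[G_t:=f(u_t)-\rho_t/\Gamma_t\geq f(u_t)-f^*,\qquad\text{where}\quad\rho_t:=\min_Q\sum_{k=0}^t\gamma_k\ell_k.\]
Theorem 2.1 of \cite{BB} states that $\Gamma_tf(u_t)+\chi_t\leq\min_Q\{\sum_{k\leq t}\gamma_k\ell_k+L_td\}$ whenever $\bar L_k\leq L_k\leq L$ for all $k\geq1$. The reset adds at most $L\Omega^2/2\leq4LD$ to the last accepted value of $-\chi_t$. Hence the hybrid setting satisfies
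\begin{equation}\label{eq:hybrid}
G_T\leq(5+\alpha)LD/\Gamma_T.
\end{equation}
For arbitrary estimates, the bound of \cite{BB} is $20LD/(T+2)$. Its order can be improved as follows.

\begin{thm}\label{thm:upper}
For any choice of the numbers $L_t\in(0,L]$ and any $T\geq6\sqrt D/\Omega$, we have
\[G_T\leq\frac{100\,L\Omega\sqrt D}{T+2}.\]
\end{thm}

The proof treats Algorithm \ref{alg} as an inexact version of Lan's conditional gradient method with primal-dual averaging \cite{Lan13}. Each linear subproblem is solved with an error of at most $LD$. As the linearizations change slowly, we can spread this error over about $\sqrt D/\Omega$ iterations.

\medskip\noindent\textbf{Proof:} We may assume $f^*=0$, so that $\rho_t\leq0$. Put $\Gamma_{-1}=\rho_{-1}=0$ and $R:=L\Omega^2/2$. On $Q$ we have $f-R\leq\ell_k\leq f$, and therefore
\begin{equation}\label{eq:rho}
\rho_t\geq\rho_j-(\Gamma_t-\Gamma_j)R\qquad\forall\ -1\leq j\leq t.
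\end{equation}
The definition of $\hat x_{t+1}$ gives $\ell_{t+1}(\hat x_{t+1})\leq\ell_{t+1}(z_t)$. Since $f(u_{t+1})\leq\ell_{t+1}(u_{t+1})+\tau_t^2R$, we obtain
\begin{equation}\label{eq:descent}
\Gamma_{t+1}f(u_{t+1})\leq\Gamma_tf(u_t)+\gamma_{t+1}\ell_{t+1}(z_t)+R.
\end{equation}

We begin with an estimate for the first iterations. Let $v_j$ minimize $\Gamma_jf+6Ld$ on $Q$. The optimal values are at most $6LD$, and the $j$-th exceeds the previous one by at least $\gamma_jf(v_j)$. Thus $\sum_{t\leq j}\gamma_tf(v_t)\leq6LD$; this is the argument of \cite{KV05}. For $j\in\{t,t+1\}$, the optimality of $z_t$ and of $v_j$ gives
\[f(z_t)-f(v_j)\leq R+\frac{L_t}{\Gamma_t}\big(d(v_j)-d(z_t)\big)\leq R+\frac{L_t\Gamma_j}{6L\Gamma_t}\big(f(z_t)-f(v_j)\big).\]
As $\Gamma_j\leq3\Gamma_t$, it follows that $f(z_t)\leq f(v_j)+2R$. Consequently, $f(u_0)\leq f(v_0)+2R$ and $f(\hat x_{t+1})\leq f(z_t)+R\leq f(v_{t+1})+3R$. By convexity,
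\begin{equation}\label{eq:early}
\Gamma_jf(u_j)\leq6LD+3R\Gamma_j\qquad\forall\ j\geq0.
\end{equation}

Now let $P:=\lceil\sqrt D/\Omega\rceil\leq\sqrt{8D}/\Omega$, so that $T\geq2P$. Take $t\geq P-1$ and $t-P<k\leq t$. If $k\geq1$, both $x_k$ and $x_{t+1}$ are convex combinations of points of $Q$ in which $u_{k-1}$ has weight at least $\Gamma_{k-1}/\Gamma_{t+1}$. Hence, also for $k=0$,
\[\|x_{t+1}-x_k\|\leq\Omega(1-\Gamma_{k-1}/\Gamma_{t+1})\leq\Omega(P+1)\tau_t.\]
This implies
\[\ell_{t+1}(z_t)-\ell_k(z_t)\leq\la\nabla f(x_{t+1})-\nabla f(x_k),z_t-x_k\ra\leq2R(P+1)\tau_t.\]
On the other hand, $\sum_{k\leq t}\gamma_k\ell_k(z_t)\leq\rho_t+LD$, so the last $P$ terms of this sum add up to at most $\rho_t-\rho_{t-P}+LD$. Together,
\begin{equation}\label{eq:window}
\gamma_{t+1}\ell_{t+1}(z_t)\leq c_t(\rho_t-\rho_{t-P}+LD)+2R(P+1),
\end{equation}
where
\[c_t:=\frac{\gamma_{t+1}}{\Gamma_t-\Gamma_{t-P}}=\frac{2(t+2)}{P(2t+3-P)}.\]
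The numbers $c_t$ decrease and lie in $[1/P,2/P]$. Using $\rho_t\leq0$ and then (\ref{eq:rho}), we get
\[\sum_{t=P-1}^{T-1}c_t(\rho_t-\rho_{t-P})\leq\frac1P\sum_{t=T-P}^{T-1}\rho_t-\frac2P\sum_{t=-1}^{P-2}\rho_t\leq\rho_T+RP\gamma_T+2R\Gamma_{P-1}.\]
We sum (\ref{eq:descent}) over $P-1\leq t<T$ and insert (\ref{eq:early}) and (\ref{eq:window}):
\[\Gamma_TG_T\leq6LD+5R\Gamma_{P-1}+RP\gamma_T+T\left(\frac{2LD}P+R(2P+3)\right).\]
Since $LD\leq2RP^2$ and $P\leq T/2$, the right-hand side is at most $17RP(T+1)$. The claim follows from $P\leq\sqrt{8D}/\Omega$.
\qed

\subsection{A matching lower bound on the simplex}\label{sec:hard}

From now on, $Q$ is the simplex $\Delta_m\subset\R^m$ with $m\geq3$, the norm is the $1$-norm, and $d(x)=\ln m+\sum_jx_j\ln x_j$. Thus $\Omega=2$ and $D=\ln m$. For $\varrho\geq1$ and $\alpha\in[0,\infty]$, we define
\[N_\alpha(\varrho):=\sqrt{\ln m}\,\min\left\{\sqrt{(1+\alpha)\varrho},\ \varrho\right\}.\]
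The letters $c$ and $C$ denote positive absolute constants, which may change from one statement to the next.

\begin{thm}\label{thm:simplex}
Consider Algorithm \ref{alg} with $\alpha\in[0,\infty]$ and $0<\kappa\leq10^{-3}$, and let $0<\epsilon\leq cL$.
\begin{enumerate}
\item For every convex $f$ with an $L$-Lipschitz gradient, $G_t\leq\epsilon$ for all $t\geq200N_\alpha(L/\epsilon)$.
\item If $m\geq(L/\epsilon)^C$, there is a convex quadratic $f$ with an $L$-Lipschitz gradient such that $f(u_t)-f^*>\epsilon$ for all $t\leq cN_\alpha(L/\epsilon)$.
\end{enumerate}
\end{thm}

We describe the hard functions in enough generality to use them again in Section 3. Fix a sufficiently small absolute constant $\beta>0$, put $\theta:=\beta^3$ and $\eta:=\theta^3$, and fix $C_0$ sufficiently large in terms of $\beta$. The parameters of the construction are $\Lambda\geq C_0$ and $h\in(0,1]$. We set
\[T:=\left\lceil\frac{\Lambda\sqrt{\ln m}}h\right\rceil,\qquad\nu:=T^{-10},\qquad K:=\left\lfloor\frac{\eta\Lambda}h\right\rfloor,\qquad M:=\lfloor\sqrt m\rfloor,\]
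and assume that $m\geq T^{C_0}$.

We partition the coordinates into \emph{blocks}. There are $K$ single coordinates, called \emph{sites} and numbered $1,\ldots,K$. There are also two \emph{large blocks}: the \emph{bulk}, with $M$ coordinates, and the \emph{reservoir}, with the remaining $m-M-K$. In each large block we \emph{mark} a fraction $\nu^3$ of the coordinates, rounded down. The \emph{mass} of a set of coordinates at $x$ is the sum of the corresponding entries of $x$. We write $q_k$ for the mass of site $k$, $q_0$ for that of the reservoir, $b$ for that of the bulk, and $p$ for that of all marked coordinates. These are linear forms in $x$, and so are
\begin{gather*}
w_0:=\theta^2q_0,\qquad w_1:=q_1-2w_0,\qquad w_2:=q_2-3\beta q_1+w_0,\\
w_k:=q_k-3\beta q_{k-1}+\beta q_{k-2}\qquad(3\leq k\leq K).
\end{gather*}

A \emph{profile of curvature $H$} is a $C^3$ function $\varphi:\R\to\R$ with
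\[\varphi(0)=\varphi'(0)=0,\qquad0\leq\varphi''\leq\varphi''(0)=H,\qquad|\varphi'''|\leq20H^2.\]
Let $\psi$ be a profile of curvature $4\Lambda$, and let $\varphi_k$ be a profile of curvature $H_k:=h(1+\theta k)$. With $q=(q_0,\ldots,q_K)$, we define
\begin{equation}\label{eq:F0}
F_0(p,q):=\psi(p)-\nu p+gq_0+\sum_{k=0}^K\varphi_k(w_k).
\end{equation}
We write $\partial_k$ for $\partial/\partial q_k$, and choose $g$ so that $\partial_0F_0+\partial_1F_0=0$ at $q=(1,0,\ldots,0)$. This gives $g=(2+\OO(\beta))\theta^2h$. Here and below, constants in $\OO(\cdot)$ do not depend on $\beta$.

We call $f(x)=F(p(x),q(x))$ a \emph{hard function} if $F$ is convex and $C^2$, and if $F-F_0$ and its partial derivatives of first and second order are at most $\nu^2$ in absolute value at $(p(x),q(x))$ for all $x\in\Delta_m$.

\begin{thm}\label{thm:hard}
Run Algorithm \ref{alg} on a hard function, with $5\Lambda\leq L\leq64\Lambda$, $0<\kappa\leq10^{-3}$, and $\alpha\in[0,\infty]$. Then $f(u_t)\geq ch$ for all $t\leq cN_\alpha(\Lambda/h)$.
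\end{thm}

The proof is in Appendix \ref{app}; its mechanism is the following. The gradient vanishes on the unmarked part of the bulk. A site therefore outweighs the bulk in $z_t$ when its accumulated gradient falls below $-L_t\ln M$. While the bulk dominates, the main motion is a tiny drift towards the marked coordinates, and the algorithm measures $L_t\approx\Lambda$. Once a site takes over, the algorithm measures the much smaller curvature between this site and the bulk. The threshold thus moves towards zero, and the site keeps the mass for too long. The mass it collects contributes to the error and also triggers the next site. The reservoir serves to start this chain. Chains of quadratic terms go back to \cite{NY83}, and the error of an average of few vertices underlies the lower bounds of \cite{Jag13,Lan13}.

\medskip\noindent\textbf{Proof of Theorem \ref{thm:simplex}:} The first part follows from (\ref{eq:hybrid}) and Theorem \ref{thm:upper}. For the second, note that multiplying $f$, $L$, and $\epsilon$ by the same positive number does not change the iterates. We may thus assume $L=5\Lambda$ with $\Lambda=C_0$. Take quadratic profiles and $F=F_0$. All entries of the Hessian of $f$ are at most $5\Lambda$ in absolute value, so the gradient is $L$-Lipschitz. Moreover, $f^*\leq0$, because $f$ vanishes at an unmarked vertex of the bulk. It remains to apply Theorem \ref{thm:hard} with $h=2\epsilon/c$, where $c$ is the constant of that theorem. The conditions $h\leq1$ and $m\geq T^{C_0}$ hold when $\epsilon/L$ is small enough and $m\geq(L/\epsilon)^{2C_0}$.
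\qed

\section{An application in eigenvalue optimization}

\subsection{Problem description}

Let $A_1,\ldots,A_m$ be symmetric $(n\times n)$-matrices, $n\geq3$, scaled so that their largest spectral norm is $1$. We want to minimize $\overline\phi(x):=\lambda_{\max}(A(x))$ on $\Delta_m$, where $A(x):=\sum_jx_jA_j$. Following \cite{Nes07,BB}, we apply Algorithm \ref{alg} with $L=1/\mu$ to
\[\overline\phi_\mu(x):=\mu\ln\textup{Tr}\exp(A(x)/\mu)-\mu\ln n.\]
Let $Y_k$ be the matrix $\exp(A(x_k)/\mu)$ divided by its trace, and let $\bar Y_t:=\Gamma_t^{-1}\sum_{k\leq t}\gamma_kY_k$. We have $\overline\phi_\mu\leq\overline\phi\leq\overline\phi_\mu+\mu\ln n$ and $\ell_k(x)\leq\textup{Tr}(A(x)Y_k)$. As in Theorem 2.4 of \cite{BB}, the duality gap therefore satisfies
\begin{equation}\label{eq:gap}
\overline\phi(u_t)-\min_j\textup{Tr}(A_j\bar Y_t)\leq G_t+\mu\ln n.
\end{equation}

\begin{thm}\label{thm:eig}
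Let $\alpha\in[0,\infty]$, $0<\kappa\leq10^{-3}$, $0<\epsilon\leq c$, and $0<\mu\leq\epsilon/(2\ln n)$.
\begin{enumerate}
\item On every instance, the duality gap is at most $\epsilon$ for all $t\geq400N_\alpha(1/(\mu\epsilon))$.
\item If $\min\{m,n\}\geq(\ln(m)/\mu)^C$, there is an instance with diagonal matrices such that
\[\overline\phi(u_t)-\min_{\Delta_m}\overline\phi>\epsilon\qquad\forall\ t\leq cN_\alpha(1/(\mu\epsilon)).\]
\end{enumerate}
\end{thm}

For the choice $\mu=\epsilon/(2\ln n)$ of \cite{BB}, the number $N_\alpha(1/(\mu\epsilon))$ has the order (\ref{eq:intro}). The size condition then holds, for example, when $m=n$ exceeds a fixed power of $1/\epsilon$.

\subsection{Constructing the matrices}

We write $F_0$ as a smoothed maximum of exponentially many linear forms, and reduce their number in two stages. The first uses a sample space with small bias \cite{NN93} and yields a hard function. The second leaves the run of the algorithm unchanged. It rests on Carath\'eodory's theorem, but needs a lower bound on the weights, as their logarithms enter the matrices. We get this bound from a basis of maximal volume, as used in \cite{AK08}.

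\begin{lem}\label{lem:quad}
The average of $\Phi_1,\ldots,\Phi_S\in\R^N$ is a linear combination of at most $2N$ of these vectors, with all coefficients at least $1/(2NS)$.
\end{lem}

\noindent\textbf{Proof:} Among the $\Phi_i$, choose a basis of their span with maximal volume. By Cramer's rule, every $\Phi_i$ has coordinates in $[-1,1]$ in this basis. Keep the coefficient $1/S$ on each basis vector. By Carath\'eodory's theorem for cones, the rest of the average is a nonnegative combination of at most $N$ other vectors. Express those with a coefficient below $1/(2NS)$ in the basis. This changes the coefficient of each basis vector by at most $1/(2S)$.
\qed

\medskip\noindent\textbf{Proof of Theorem \ref{thm:eig}:} The first part follows from (\ref{eq:gap}) and Theorem \ref{thm:simplex}. For the second, take $\Lambda:=1/(64\mu)$ and $h:=2\epsilon/c$, with $c\leq1$ from Theorem \ref{thm:hard}. Our assumptions ensure that $\Lambda\geq C_0$, $h\leq1$, $m\geq T^{C_0}$, and $n\geq2T^3$.

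\emph{The profiles.} Put $J_k:=\lceil1/(100\mu H_k)\rceil$ and $\sigma_k:=\sqrt{J_k\mu H_k}$. As $H_k\leq\eta\Lambda$, we have $\sigma_k\in[1/10,1/8]$. The functions
\[\psi(p):=\mu\ln\cosh\frac p{4\mu},\qquad\varphi_k(w):=J_k\mu\ln\cosh\frac{\sigma_kw}{J_k\mu}\]
are profiles of curvature $4\Lambda$ and $H_k$. Let $\vartheta_1,\ldots,\vartheta_J$ list the linear form $p/4$ and, for each $k$, $J_k$ copies of $\sigma_kw_k/J_k$. Then $J\leq T^3$. Checking the vertices shows that $\sum_l|\vartheta_l|\leq0.26$ on $\Delta_m$. For $\xi\in\{-1,1\}^J$, let
\[e_\xi(p,q):=\exp\Big(\sum_l\xi_l\vartheta_l/\mu\Big)=\prod_l\big(\cosh(\vartheta_l/\mu)+\xi_l\sinh(\vartheta_l/\mu)\big).\]
If $Z_0$ denotes the average of $e_\xi$ over all $\xi$, then $F_0=gq_0-\nu p+\mu\ln Z_0$.

\emph{First reduction.} Put $\zeta:=\nu^3\exp(-0.26/\mu)$ and $S:=\lceil4J/\zeta^2\rceil$. By Hoeffding's inequality and a union bound, there are $\xi^1,\ldots,\xi^S$ over which each nonconstant multilinear monomial in $\xi$ has an average in $[-\zeta,\zeta]$. Let $Z$ be the average of the $e_{\xi^i}$.

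As a multilinear polynomial in $\xi$, the function $e_\xi$ has coefficients whose absolute values sum to at most $\exp(0.26/\mu)$. A partial derivative in $(p,q)$ multiplies this bound by at most $1/\mu$. Thus the partial derivatives of $Z-Z_0$ of order $j\in\{0,1,2\}$ are at most $\nu^3\mu^{-j}$ in absolute value. Those of $Z_0$ are at most $\mu^{-j}Z_0$, and $Z_0\geq1$. Consequently,
\[F:=gq_0-\nu p+\mu\ln Z\]
differs from $F_0$ by $\OO(\nu^3/\mu)\leq\nu^2$, together with its first two derivatives. As $F$ is convex, it defines a hard function $f$. Let $x_t$ and $u_t$ be the iterates of Algorithm \ref{alg} on $f$ with $L=1/\mu=64\Lambda$.

\emph{Second reduction.} Let $\Phi_i$ consist of the number $1$ and of the values and the $(p,q)$-gradients of $e_{\xi^i}$ at all $x_t$ and $u_t$ with $t\leq T$. This vector has at most $T^3$ entries. Lemma \ref{lem:quad} selects at most $2T^3\leq n$ sign vectors. After splitting one of them into equal copies and renumbering, we have exactly $n$ sign vectors $\xi^i$, with weights $\omega_i\geq1/(2T^3Sn)$ that sum to $1$. The function $\sum_i\omega_ie_{\xi^i}$ has the same value and gradient as $Z$ at all these iterates.

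Define the $i$-th diagonal entry of $A_j$ as the value of
\[gq_0-\nu p+\sum_l\xi^i_l\vartheta_l+\mu\ln\omega_i\]
at the $j$-th vertex of $\Delta_m$. Then $\overline\phi_\mu+\mu\ln n$ has the same values as $f$ at the iterates, and the same gradients up to multiples of the all-ones vector. Such multiples do not affect Algorithm \ref{alg} on the simplex. By induction, the runs on $\overline\phi_\mu$ and on $f$ coincide up to $u_T$. Theorem \ref{thm:hard} gives
\[\overline\phi(u_t)\geq f(u_t)-\mu\ln n\geq2\epsilon-\epsilon/2\qquad\forall\ t\leq cN_\alpha(\Lambda/h),\]
whereas $\overline\phi=\max_i\mu\ln\omega_i\leq0$ at an unmarked vertex of the bulk.

Finally, $|\mu\ln\omega_i|\leq0.52+\OO(\mu\ln n)=0.52+\OO(\epsilon)$, so all entries lie in $[-1,1]$. Adding the same multiple of the identity to every $A_j$ makes their largest norm equal to $1$. This changes neither the iterates nor their errors.
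\qed

\appendix
\section{Proof of Theorem \ref{thm:hard}}\label{app}

We use the notation of Section \ref{sec:hard}. Until the last subsection, the algorithm runs in the aggressive setting. The constants $c$ and $C$ may depend on $\beta$. Put
\[E:=\Lambda\ln M,\qquad P_k:=\sqrt{E/H_k}.\]
As $C_0$ is large, we have
\[\Lambda/h\leq T,\quad E\leq T^2,\quad h\leq H_k\leq\eta\Lambda,\quad\eta^{-2}\leq P_k\leq T/\sqrt\Lambda,\quad M^{-\eta}\leq\nu^8.\]

\subsection{The curvature measured in one step}

We call $x\in\Delta_m$ \emph{admissible} if $p\leq2\nu^3$ and $(1+\theta k)q_k\leq4\theta$ for all $k\geq1$. The admissible points form a convex set that contains $x_0$. On this set $H_k|w_k|=\OO(\theta)$, and hence
\begin{equation}\label{eq:adm}
\begin{gathered}
\varphi_k'(w_k)=(1+\OO(\theta))H_kw_k,\qquad\varphi_k''(w_k)=(1+\OO(\theta))H_k,\\
\partial F/\partial p=-\nu+\OO(\nu^2),\qquad\psi''(p)=4\Lambda(1+\OO(\nu)),\qquad\partial_0F=(1+\OO(\theta))g.
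\end{gathered}
\end{equation}
For $j\geq1$, omitting terms with an index above $K$, we also have
\begin{equation}\label{eq:grad}
\partial_jF=\varphi_j'(w_j)-3\beta\varphi_{j+1}'(w_{j+1})+\beta\varphi_{j+2}'(w_{j+2})+\OO(\nu^2).
\end{equation}
The \emph{depth} of site $j$, or of the reservoir if $j=0$, is
\[\delta_j(t):=-\frac1E\sum_{i=0}^t\gamma_i\,\partial_jF(p(x_i),q(x_i)).\]
The bulk has depth $0$ by convention. By \emph{step $t$} we mean the pair of points $(z_t,\hat x_{t+1})$. With the entropy, they are proportional to the coordinatewise exponentials of
\[-\frac1{L_t}\sum_{i\leq t}\gamma_i\nabla f(x_i)\qquad\text{and}\qquad-\frac1{L_t}\sum_{i\leq t+1}\gamma_i\nabla f(x_i).\]

For the rest of this subsection, assume that $t<T$, that $x_0,\ldots,x_{t+1}$ are admissible, and that $T^{-3}\leq L_t\leq L$. By (\ref{eq:adm}), at both points of the step a marked entry is between one and two times an unmarked entry of the same block. Therefore $p\leq2\nu^3(b+q_0)$. Moreover, up to factors $1+\OO(\nu^3)$,
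\begin{equation}\label{eq:masses}
b:q_0:q_j\ =\ M:M^{2+\Lambda\delta_0/L_t}:M^{\Lambda\delta_j/L_t},
\end{equation}
where the depths are taken at time $t$ for $z_t$ and at time $t+1$ for $\hat x_{t+1}$.

Let $B$ be the larger of the two values of $b+q_0$ in the step. We use the following terms.
\begin{itemize}
\item A block is \emph{negligible} if its mass is at most $\nu^7B$ at both points.
\item The step is \emph{quiet} if one large block has mass at least $1-\nu$ at both points. It is \emph{full} if one site does.
\item The step is \emph{regular} if at most three blocks are not negligible, and the changes of their depths from $t$ to $t+1$ differ pairwise by at least $T^{-2}$.
\end{itemize}
Formula (\ref{eq:masses}) gives two criteria, in which the conditions on depths are required at both times.
\begin{itemize}
\item[(N1)] Site $j$ is negligible if $\delta_j\leq\nu$, or if $\delta_j\leq1-4\eta$ and $L_t\geq(1-\eta)\Lambda$.
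\item[(N2)] The reservoir is negligible if $\delta_0\leq-1-4\eta$ and $L_t\leq(1+2\eta)\Lambda$, or if $\delta_0\leq-1/2$ and $L_t\leq\Lambda/10$.
\end{itemize}

\begin{lem}\label{lem:step}
Assume in addition that $u_{t+1}$ is admissible, and let $s:=\hat x_{t+1}-z_t$. Then $s\neq0$, and the negligible blocks have total mass at most $\nu\|s\|_1$ at both points. Furthermore:
\begin{enumerate}
\item[(i)] $T^{-3}\leq L_{t+1}\leq(1+2\eta)\Lambda$.
\item[(ii)] If all blocks except one large block are negligible, then $L_{t+1}\geq(1-\eta)\Lambda$.
\item[(iii)] If the step is regular and not quiet, then $|p(s)|\leq2\nu\|s\|_1$ and $L_{t+1}\leq\Lambda/10$.
\end{enumerate}
\end{lem}

\noindent\textbf{Proof:} We use an elementary fact. Suppose that two disjoint sets of coordinates have masses at least $\varrho$ at one of the two points, and that the ratio of their masses changes by a factor of at least $1+\xi$, with $0<\xi\leq1$. Then $\|s\|_1\geq\varrho\xi/4$.

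At the point where $B$ is attained, apply this fact to the marked and unmarked parts of the heavier large block. We may take $\varrho=\nu^3B/4$ and $\xi=\nu/T^2$. This gives $\|s\|_1\geq\nu^5B$, and the first assertions follow.

As $u_{t+1}-x_{t+1}=\tau_ts$, Taylor's formula yields
\begin{equation}\label{eq:curv}
\bar L_{t+1}\|s\|_1^2=4\Lambda(1+\OO(\nu))p(s)^2+\sum_k\tilde H_kw_k(s)^2+\OO(\nu^2)\|s\|_1^2,
\end{equation}
where $\tilde H_k\in[H_k/2,H_k]$ is a weighted mean of $\varphi_k''(w_k)$ on $[x_{t+1},u_{t+1}]$. The sum over $k$ is at most $\eta\Lambda(1+4\beta)^2\|s\|_1^2$. Since the entries of $s$ add up to zero, $|p(s)|\leq\|s\|_1/2$. Together with $\kappa L\leq\Lambda/10$, this proves the upper bound in (i).

The marked share of each large block increases during the step. So the marked mass of a block cannot decrease by more than the mass of that block does, and $\|s\|_1=\OO(|p(s)|+\|q(s)\|_1)$. The definition of the $w_k$ gives $\|q(s)\|_1\leq C\|w(s)\|_1$. By (\ref{eq:curv}) and the Cauchy--Schwarz inequality, $\bar L_{t+1}\geq ch/K-\OO(\nu^2)\geq T^{-3}$.

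In the situation of (ii), we have $\|s\|_1=2|p(s)|(1+\OO(\nu))$, and (\ref{eq:curv}) gives the claim.

For (iii), suppose that $\|s\|_1<\nu^2B$. By regularity and (\ref{eq:masses}), the fact above applies with $\xi=T^{-2}$ to any two blocks that are not negligible. At the point where $B$ is attained, at most one of them can thus have mass $4T^2\nu^2B$ or more. Hence one block carries all the mass there, except for at most $\nu B/2$. It is a large block, since otherwise $B\leq\nu B/2$. The step is then quiet, a contradiction. Therefore $|p(s)|\leq2\nu^3B\leq2\nu\|s\|_1$, and (\ref{eq:curv}) gives $\bar L_{t+1}\leq2\eta\Lambda$.
\qed

\subsection{The sites are visited one after the other}

Let $t_k$ be the first time at which $\delta_k\geq1-5\eta$, and let $t_k'$ be the first later time at which $\delta_k\leq0$.

\begin{lem}\label{lem:cycle}
We have $t_1<t_1'<t_2<\cdots<t_{K-1}\leq T/2$. Up to time $t_{K-1}$, all $x_t$ and $u_t$ are admissible and the following statements hold.
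\begin{enumerate}
\item[(a)] $t_1=(1+\OO(\beta))\sqrt2P_1/\theta$, $\ t_k'-t_k\leq1.45P_k$, and $P_k\leq t_{k+1}-t_k\leq2P_k/\beta$.
\item[(b)] Site $k$ is negligible in all steps outside $[t_k,t_k')$. From time $t_1'$ on, $\delta_0\leq-1-4\eta$, so that the reservoir is negligible.
\item[(c)] $U_k:=\sum_{t_k<t\leq t_k'}\gamma_tq_k(\hat x_t)$ equals $a_k\gamma_{t_k}P_k$ with $1.3\leq a_k\leq1.5$.
\item[(d)] $-2\leq\delta_{k+1}(t_k)\leq-1/4$.
\item[(e)] For $t>t_k'$, we have $w_k=(1+\OO(\beta))U_k/\Gamma_t$ at $x_t$ and at $u_t$.
\end{enumerate}
\end{lem}

\noindent\textbf{Proof:} We argue by induction on time, following the order $L_t$, $z_t$, $x_{t+1}$, $\hat x_{t+1}$, $u_{t+1}$ of the algorithm.

\emph{Consequences of the induction hypothesis.} As the $P_k$ decrease, (a) gives
\begin{equation}\label{eq:tk}
t_k\geq(k+1/\theta)P_k.
\end{equation}
Since $\sum_{j=1}^KP_j\leq2\sqrt{EK/(\theta h)}\leq2\theta T$, it also shows that all times under consideration are at most $T/2$. The points $x_t$ and $u_t$ are weighted averages of points from the steps before $t$. Site $k$ is negligible in all but at most $1.45P_k$ of these steps, each of which has weight at most $2/t_k$. By (\ref{eq:tk}), the bounds on $q_k$ in the definition of admissibility are preserved. So is the bound on $p$, by Lemma \ref{lem:step}(i) and the remarks before (\ref{eq:masses}).

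Call site $j$ \emph{finished} at time $t$ if $t>t_j'$. By (a) and (\ref{eq:tk}), consecutive values of each of $\gamma_{t_i}$, $P_i$, and $H_i$ have ratio $1+\OO(\beta^2)$. For a finished site $j$ and a site $i$ with $|i-j|\leq2$, we thus have $\Gamma_tq_j=U_j+\OO(\nu)$ and $\Gamma_tq_i\leq2U_j$ at $x_t$ and $u_t$. Also $\Gamma_tw_0\leq\theta^2(\Gamma_{t_1'}+1)=\OO(\theta U_1)$. This proves (e) and, by (\ref{eq:grad}), that $\partial_jF>0$ at $x_t$. The depth of a finished site therefore decreases, and the site stays negligible.

If $j\geq3$ and all sites with index at least $j-1$ have been negligible so far, then (\ref{eq:grad}) gives $\partial_jF\geq-\OO(\nu^2)$. Hence $\delta_j\leq\nu$, and site $j$ stays negligible. If site $j-2$ has been negligible as well, then $|\delta_j|\leq\nu$. Finally, $\delta_0$ always decreases, by (\ref{eq:adm}).

\emph{The start.} As long as the reservoir has carried all the mass up to $\OO(\nu^6)$, the choice of $g$ gives
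\[\partial_0F=-\partial_1F+\OO(\nu^2)=(2+\OO(\beta))\theta^2h,\qquad\partial_2F=(1+\OO(\beta))\theta^2h.\]
Before and at time $t_1$, both $\delta_1$ and $-\delta_0$ are then at most $1-4\eta$. If $L_t\geq(1-\eta)\Lambda$, formula (\ref{eq:masses}) shows that all blocks other than the reservoir are negligible in step $t<t_1$. By Lemma \ref{lem:step}(ii), $L_{t+1}\geq(1-\eta)\Lambda$. As $L_0=L$, this state persists until $t_1$. It follows that $\Gamma_{t_1}=(1+\OO(\beta))E/(2\theta^2h)$ and $\delta_2(t_1)=-1/2+\OO(\beta)$. This proves the first claim in (a), and (d) for $k=1$.

\emph{Equations of motion.} Let $1\leq k\leq K-2$ and assume the statements up to time $t_k$. Write $P:=P_k$ and
\[a(t):=\frac1P\sum_{t_k<i<t}q_k(\hat x_i),\qquad\dot\delta_j(t):=P\big(\delta_j(t)-\delta_j(t-1)\big).\]
Put $a_0:=0$. Let $v:=\sqrt2\theta$ if $k=1$, and $v:=\beta(3a_{k-1}-a_{k-2})\in[2\beta,5\beta]$ otherwise. Consider $t_k\leq t\leq t_k+2P/\beta$, as long as $a(t)\leq2$ and site $k+1$ has been negligible. By (\ref{eq:tk}), $\gamma_t/\gamma_{t_k}=1+\OO(\beta^2)$. Since $\gamma_t^2/\Gamma_t=1+\OO(1/t)$, we have at $x_t$
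\[\frac{\gamma_tq_k}P=(1+\OO(\beta^2))a(t)+\OO(1/P),\qquad\frac{\gamma_tq_j}P=(1+\OO(\beta^2))a_j\]
for $j\in\{k-1,k-2\}$ with $j\geq1$. If $k\leq2$, then also $\gamma_tw_0/P=(1+\OO(\beta))\theta/\sqrt2$. We insert these values into (\ref{eq:adm}) and (\ref{eq:grad}), and use $E=H_kP^2$ and $1/P\leq\beta v$:
\begin{equation}\label{eq:motion}
\begin{aligned}
\dot\delta_k(t)&=(1+\OO(\beta))v-(1+\OO(\beta))a(t),\\
\dot\delta_{k+1}(t)&=\beta(3a(t)-a_{k-1})+\OO(\beta^2),\\
\dot\delta_{k+2}(t)&=-\beta a(t)+\OO(\beta^2).
\end{aligned}
\end{equation}
For $k=1$, we also have $\dot\delta_0(t)=-(1+\OO(\beta))v$. By (d) and (\ref{eq:motion}), $\delta_{k+1}\leq-1/5$ until time $t_k+2P$. So during this period only site $k$, the bulk, and, if $k=1$, the reservoir can fail to be negligible.

\emph{Entry.} Let $r\geq t_k$ be the first step that is not quiet. Until then $a(t)=\OO(\nu/\beta)$ and $\dot\delta_k\geq v/2$. For $k\geq2$, the quiet steps are dominated by the bulk. For $k=1$, they are dominated by the reservoir. Indeed, as long as this has been the case, $\partial_0F+\partial_1F=\OO(\nu)$. Then $E|\delta_0+\delta_1|=\OO(T^2\nu)$, and (\ref{eq:masses}) gives $b^2\leq2q_0q_1$ at $z_t$, so the bulk cannot dominate.

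In both cases, Lemma \ref{lem:step}(i) and (\ref{eq:masses}) show that a step with $\delta_k\geq1+4\eta$ is not quiet. Hence $r-t_k\leq20\eta P/v+1\leq\beta P$. Step $r$ is regular: the depths of site $k$ and of the bulk change by about $v/P$ and by $0$, and for $k=1$ that of the reservoir changes by about $-v/P$. Lemma \ref{lem:step}(iii) gives $L_{r+1}\leq\Lambda/10$.

\emph{Occupation.} Let $t^*>r$ be the first time at which $\delta_k<1/8$. We claim that every step $t$ with $r<t<t^*$ is full. Assume this for the earlier ones, so that $a(t)=(t-r)/P+\OO(1/P)$.

If $v/2\leq a(t)\leq3v/2$, then summing (\ref{eq:motion}) gives
\[\delta_k\geq1-5\eta+(3/8-\OO(\beta))v^2\geq1+4\eta\]
at times $t$ and $t+1$, because $v^2\geq2\theta^2$ and $\eta=\theta^3$. In the same way, $\delta_0\leq-1-4\eta$ holds from $a(t)\geq v/2$ on when $k=1$. By Lemma \ref{lem:step}(i), (N2), and (\ref{eq:masses}), step $t$ is full.

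Otherwise, $|\dot\delta_k(t)|\geq v/3$. If $a(t)<v/2$, the depth of site $k$ rises while that of the reservoir falls. If $a(t)>3v/2$, the reservoir is negligible. In either case, step $t-1$ is regular and not quiet, so $L_t\leq\Lambda/10$. Since $\delta_k(t)\geq1/8$, step $t$ is again full by (N2) and (\ref{eq:masses}). This proves the claim.

Summing (\ref{eq:motion}) now gives $\delta_k(t)=1-a(t)^2/2+\OO(\beta)$ for $t\leq t^*$. Both $a(t^*)$ and $(t^*-t_k)/P$ therefore equal $\sqrt7/2+\OO(\beta)$, where $\sqrt7/2=1.32\ldots$ As $a(t)$ is nondecreasing,
\begin{equation}\label{eq:exit}
\dot\delta_k(t)\leq-1.3\qquad\forall\ t^*\leq t\leq t_k'.
\end{equation}
Thus $t_k'-t^*\leq P/10$. This proves (c) and the bound on $t_k'$ in (a).

\emph{Waiting.} In step $t_k'$, all sites have depth at most $\nu$ and the reservoir is negligible. Lemma \ref{lem:step}(ii) gives $L_{t_k'+1}\geq(1-\eta)\Lambda$. By (N1) and the same lemma, this bound persists and all sites remain negligible until time $t_{k+1}$. During this period $a(t)=a_k+\OO(\beta)$, so that
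\[2\beta\leq\dot\delta_{k+1}\leq5\beta,\qquad-\frac{\dot\delta_{k+2}}{\dot\delta_{k+1}}=\frac{a_k}{3a_k-a_{k-1}}+\OO(\beta)\in[0.3,0.6].\]
By (d), the depth $\delta_{k+1}$ has to rise by an amount between $1$ and $3.1$. This takes between $P/(5\beta)$ and $1.6P/\beta$ steps, which completes (a) and (b). As $\delta_{k+2}(t_k')=\OO(\beta)$, we also get $-2\leq\delta_{k+2}(t_{k+1})\leq-1/4$, which is (d) for $k+1$.
\qed

\subsection{The budget spent on each site}

\begin{lem}\label{lem:chi}
For $1\leq k\leq K-1$ and $t\leq t_k$, we have $-\chi_t\leq CkL\ln m$.
\end{lem}

\noindent\textbf{Proof:} Summation by parts gives
\begin{equation}\label{eq:abel}
-\chi_t\leq L\ln m+L\sum_{i=1}^{t-1}|d(z_{i+1})-d(z_i)|+\frac12\sum_{i=0}^{t-1}|L_{i+1}-L_i|\,\|\hat x_{i+1}-z_i\|_1^2.
\end{equation}
We show that the initial period and each period $[t_k,t_{k+1})$ contribute $\OO(L\ln m)$. We keep the notation of the previous proof.

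Consider first a stretch of steps in which the same block has mass $1-\OO(\nu)$ at both points. These points are within $\OO(\nu)$ of the uniform distribution on that block. As $m\geq1/\nu$, such a perturbation changes $d$ by $\OO(\nu\ln m)$. The stretch thus contributes $\OO(T\nu L\ln m)$ to (\ref{eq:abel}). A single step, or a passage from one stretch to the next, contributes $\OO(L\ln m)$. This covers everything except the steps $t^*\leq t<t_k'$.

In these steps, and in step $t^*-1$, only site $k$ and the bulk can fail to be negligible, and the steps are regular by (\ref{eq:exit}). Up to errors $\OO(\nu\|s\|_1)$, the site loses mass and the marked coordinates gain mass. Hence
\[\|s\|_1=2(1+\OO(\nu))\max\{|p(s)|,|q_k(s)|\}.\]
With $\tilde H_j$ as in (\ref{eq:curv}), put
\[\lambda_{t+1}:=\max\left\{\kappa L,\ \tfrac14\big(\tilde H_k+9\beta^2\tilde H_{k+1}+\beta^2\tilde H_{k+2}\big)\right\}\in[h/8,\Lambda/10].\]
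From (\ref{eq:curv}) and $\Lambda/h\leq T$ we get $L_{t+1}\geq(1-\OO(T\nu))\lambda_{t+1}$. If step $t$ is not quiet, then Lemma \ref{lem:step}(iii) gives $L_{t+1}=(1+\OO(T\nu))\lambda_{t+1}$.

The segments $[x_t,u_t]$ and $[x_{t+1},u_{t+1}]$ lie in a set of diameter $\OO(1/t)$. By the bound on $\varphi_j'''$ and (\ref{eq:tk}),
\[\lambda_{t+1}/\lambda_t=1+\OO(H_k/t)=1+\OO(\theta/P).\]
In contrast, (\ref{eq:exit}) and $\delta_k(t)\leq1/8$ give $\delta_k(t+1)\leq(1-10/P)\delta_k(t)$. Let $\bar t\in[t^*,t_k']$ be the first quiet step from $t^*$ on. We conclude that $\delta_k(t)/L_t$ decreases on $[t^*,\bar t\,]$, and does not exceed its value at $\bar t$ on $[\bar t,t_k']$.

By (\ref{eq:masses}), the bulk therefore has mass $1-\OO(\nu)$ in the steps $\bar t\leq t<t_k'$, which form a stretch of the kind already treated. For $t^*\leq t\leq\bar t$, the points $z_t$ move monotonically, up to errors $\OO(\nu)$, along the segment from the vertex of site $k$ to the uniform distribution on the bulk. The convex function $d$ has total variation at most $2\ln m$ on this segment. Finally, $|L_{t+1}-L_t|=\OO(\Lambda/P)$ for $t^*\leq t<\bar t$, and there are at most $P$ such steps. So this part also contributes $\OO(L\ln m)$.
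\qed

\subsection{End of the proof}

We have $c\sqrt{E/(hk)}\leq P_k\leq\sqrt{E/(\theta hk)}$. Lemma \ref{lem:cycle}(a) thus gives
\begin{equation}\label{eq:times}
c\sqrt{kE/h}\leq t_k\leq C\sqrt{kE/h}\qquad\forall\ 1\leq k\leq K-1.
\end{equation}
For $t\leq t_2$, the reservoir has mass at least $1/2$ at $u_t$. All profiles are nonnegative, so $f(u_t)\geq g/2-2\nu\geq ch$. For $t_k\leq t\leq t_{k+1}$ with $2\leq k\leq K-2$, we use (\ref{eq:adm}), parts (c) and (e) of Lemma \ref{lem:cycle}, and (\ref{eq:times}):
\[f(u_t)+2\nu\geq\sum_{j=1}^{k-1}\varphi_j(w_j)\geq c\sum_{j=1}^{k-1}H_j\left(\frac{t_jP_j}{t^2}\right)^2=\frac{cE}{t^4}\sum_{j=1}^{k-1}t_j^2\geq c'h,\]
where $c'>0$ is another absolute constant. Since $\nu$ is much smaller than $h$, the aggressive setting satisfies $f(u_t)\geq ch$ for all $t\leq t_{K-1}$.

Now let $\alpha\in[0,\infty]$, and let $C$ be the constant of Lemma \ref{lem:chi}. By that lemma, the hybrid run coincides with the aggressive one up to $t_k$ whenever $1\leq k\leq\min\{K-1,\alpha/C\}$. Moreover, our analysis of the start used only that $(1-\eta)\Lambda\leq L_t\leq L$, which remains true after a reset. So the bound $f(u_t)\geq ch$ holds up to $t_1$ for every $\alpha$. In all cases, it holds up to $t_k$ for some $k\geq c\min\{1+\alpha,\Lambda/h\}$. By (\ref{eq:times}) and $E\geq c\Lambda\ln m$, we have $t_k\geq cN_\alpha(\Lambda/h)$. Theorem \ref{thm:hard} is proved.
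\qed

\end{document}
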